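# Subspace-Sparse Recovery below the Noise Level: Constrained ℓ₁-Minimization as a Maximum Entropy Method

Claude

*Autonomous unpublished manuscript*

**Abstract.** A point from a union of low-dimensional subspaces can be matched to its subspace by representing it, with smallest ℓ₁-norm, in a dictionary of other data points. For noisy data, existing guarantees for the constrained program take the residual tolerance above the noise level. We determine what the program computes when the tolerance is below that level, including the case of equality constraints. For deterministic data with Gaussian noise, under a spreading condition and a moment condition, the ℓ₁-mass of the solution follows the maximum entropy distribution on the signed data points subject to reconstructing the given point. The coefficient magnitudes have the same exponential law in every subspace, so thresholding does not separate correct from incorrect coefficients. These limits do not depend on how small the noise is. For $N$ random points on well-conditioned $d$-dimensional subspaces of $\mathbb R^n$, which may intersect, we find the share of the mass received by each subspace. The incorrect share vanishes if and only if $\log(N/n)\gg n/d$. For independent subspaces, the correct subspace still reconstructs the point to within the noise level, even when most of the mass lies elsewhere.

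**Index Terms.** Union of subspaces, ℓ₁-minimization, noisy dictionary, unknown noise level, overfitting, maximum entropy.

## I. Introduction

Many classification and clustering problems involve data whose classes lie near low-dimensional subspaces. Sparse representation methods use this structure by writing a point as a combination of other points and reading its class from the coefficients [1], [2]. Given a noisy point $y\in\mathbb R^n$, a noisy dictionary $Y\in\mathbb R^{n\times N}$ and a noise level $\varepsilon$, a basic formulation is
$$\min\|c\|_1\quad\text{s.t.}\quad\|y-Yc\|_2\le\gamma\varepsilon.\tag{1.1}$$

Without noise, geometric conditions ensure that only points from the correct subspace are selected [1], [3], [4]. Guarantees for the Lasso with noisy data appear in [5], [6]. Elhamifar, Soltanolkotabi and Sastry [7] analyzed (1.1) itself. Under an inradius and incoherence condition, they proved that the correct subspace reconstructs $y$ with error $O(\varepsilon)$, and that the other subspaces receive ℓ₁-mass $O(\varepsilon)$. Their parameter $\gamma$ exceeds $2$, so an upper bound on the noise must be known.

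What does (1.1) compute if the noise is underestimated, that is, if $\gamma<1$? In conventional sparse recovery this mistake is often harmless: the quotient property makes even the equality-constrained program stable [8]–[10]. A dictionary of low-dimensional data behaves differently. Almost all the noise in $y$ is orthogonal to the clean data. It must be fitted by the noise in $Y$, which is equally small, so the cost of fitting it does not decrease with $\varepsilon$.

The closest analysis is that of minimum ℓ₁-norm interpolation with centered Gaussian designs [11]–[13]. In particular, Wang, Donhauser and Yang [12] estimate the cost of interpolating pure noise to second order. Their leading term is $\sqrt{n/(2\log(N/n))}$. This term cannot say which subspaces are used, since discarding any fixed fraction of the columns leaves it asymptotically unchanged. The allocation among the columns is decided at second order.

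**Paper Contributions.** We show that the second-order cost of an allocation is its relative entropy. This gives the limiting distribution of the coefficients for deterministic data, the exact reconstruction error for independent subspaces, and a necessary and sufficient sample size for random data. It also separates the two properties proved in [7]: below the noise level, reconstruction survives while support recovery fails. As in [11], [12], we use Gaussian min-max comparison [14], [15]. The connection between extreme random perturbations and Gibbs weights is classical in choice theory [16]. The new steps are matching entropy bounds for a dictionary with deterministic structure, and a correction that enforces its linear constraints at negligible cost.

**Paper Organization.** Section II gives the model and the results. Section III proves them, and Section IV concludes. The appendices prove three lemmas.

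## II. Problem Formulation and Main Results

Let the columns $x_1,\dots,x_N$ of $X$ be unit vectors in subspaces $S_1,\dots,S_L$ of $\mathbb R^n$, with $N_j$ columns assigned to $S_j$. Let $P_j$ and $P$ be the orthogonal projections onto $S_j$ and $V=S_1+\dots+S_L$. For a unit vector $x\in S_i$, we observe
$$Y=X+Z,\qquad y=x+z,$$
where all entries of $Z$ and $z$ are independent $\mathcal N(0,\varepsilon^2/n)$. We write $Y_j$ and $c^{(j)}$ for the blocks belonging to $S_j$, and $c^{(-i)}$ for the coefficients outside block $i$. Unmarked norms are Euclidean.

Throughout, $\gamma\in[0,1)$ is fixed and
$$n\to\infty,\qquad N/n\to\infty,\qquad\log N=o(n),\qquad0<\varepsilon=O(1).$$
The noise level may tend to zero at any rate. "With high probability" means with probability tending to one. Statements about a solution $\hat c$ of (1.1) hold uniformly over all solutions. Set
$$m=(1-\gamma)n,\qquad K=(1-\gamma)\sqrt{\frac{n}{2\log(N/n)}}.\tag{2.1}$$
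Note that $K\to\infty$.

We use $2N$ signed indices $\alpha=(k,\pm)$, with $x_\alpha=\pm x_k$ and $c_\alpha=(\pm c_k)_+$. Thus $Xc=\sum_\alpha c_\alpha x_\alpha$ and $\|c\|_1=\sum_\alpha c_\alpha$. The symbol $\operatorname{avg}$ denotes the average over signed indices.

**Definition 2.1 (Gibbs density).** A *density* is a vector $\rho\ge0$ on the signed indices with $\operatorname{avg}\rho=1$. Its relative entropy and barycenter are
$$\operatorname{Ent}(\rho)=\operatorname{avg}(\rho\log\rho),\qquad\operatorname{bar}(\rho)=\operatorname{avg}(\rho_\alpha x_\alpha).$$
For $u\in V$, the *Gibbs density* is
$$\rho^u_\alpha=e^{\langle u,x_\alpha\rangle}/W(u),\qquad W(u)=\operatorname{avg}e^{\langle u,x_\alpha\rangle}.$$
It minimizes $\operatorname{Ent}$, and so maximizes Shannon entropy, among densities with the same barycenter.

**Definition 2.2 (mean inradius).** The *mean inradius* of the data is
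$$\bar r=\min_{v\in V,\ \|v\|=1}\frac1N\sum_{k=1}^N|\langle v,x_k\rangle|.$$

Summing $\operatorname{avg}\langle v,x_\alpha\rangle^2\ge\bar r^2$ over an orthonormal basis of $V$ gives $\dim V\le\bar r^{-2}$. Our first result makes no randomness assumption on the clean data.

**Theorem 2.1 (Maximum Entropy Law).** *Let $X$ and $x$ be deterministic, with $K\bar r$ bounded away from zero. Suppose that $u\in V$ satisfies*
$$\|\operatorname{bar}(\rho^u)-x/K\|=o(\bar r),\qquad W(2u)=O(1).\tag{2.2}$$
*Then (1.1) is feasible with high probability. For every deterministic set $\mathcal A$ of signed indices and every fixed Lipschitz function $F$ with $F(0)=0$,*
$$\frac1m\sum_{\alpha\in\mathcal A}F\Big(\frac{m\hat c_\alpha}{K}\Big)=\operatorname{avg}(\rho^u1_{\mathcal A})\int_0^\infty F(s)e^{-s}\,ds+o_P(1).\tag{2.3}$$

Let $p_j$ be the mass that $\rho^u$ gives to block $j$. Taking $F(s)=s$ shows that $\|\hat c^{(j)}\|_1=(p_j+o_P(1))K$.

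**Remark 1.** Approximating an indicator by Lipschitz functions shows that, for fixed $s>0$, block $j$ has $(p_je^{-s}+o_P(1))m$ coefficients of magnitude above $sK/m$. Every such threshold therefore leaves the proportion of incorrect coefficients at $1-p_i$.

**Example 1.** If $\log(N/n)=o(n\bar r^2)$, then $u=0$ satisfies (2.2). Hence $p_j=N_j/N$, whichever subspace contains $x$. For instance, take two orthogonal lines with $N/2$ points each. These data have inradius one and incoherence zero in the sense of [7], and noise-free recovery is exact. With arbitrarily small positive noise, the wrong line receives mass $(1/2+o_P(1))K$, which diverges.

Reconstruction is much less sensitive.

**Theorem 2.2 (Reconstruction Error).** *In Theorem 2.1, suppose also that $\|\sum_jv_j\|^2\ge\kappa\sum_j\|v_j\|^2$ for all $v_j\in S_j$, with $\kappa>0$ fixed. Then*
$$\|y-Y_i\hat c^{(i)}\|=\big(1-(1-\gamma)p_i+o_P(1)\big)\varepsilon.$$

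For random data, the shares $p_j$ solve an $L$-dimensional convex problem.

**Theorem 2.3 (Subspace Shares).** *Fix $L\ge2$ and $\kappa>0$. Let the subspaces have dimension $d=o(n)$ and satisfy $\sum_jP_j\succeq\kappa P$. Draw the columns independently and uniformly from their unit spheres, with $N_j/N\to\pi_j>0$. Let $x\in S_i$ be a deterministic unit vector, and set*
$$\theta=\frac d{2K^2}=\frac{d\log(N/n)}{(1-\gamma)^2n}.$$

*(a) If $\theta=O(1)$, then $\|\hat c^{(j)}\|_1/K=p_j+o_P(1)$, where $p$ is the unique positive probability vector minimizing*
$$\Phi(p)=\sum_jp_j\log\frac{p_j}{\pi_j}+\theta\,x^\top\Big(\sum_jp_jP_j\Big)^{\dagger}x.\tag{2.4}$$
*The exponential law (2.3) holds on block $j$ with weight $p_j$.*

*(b) If $\theta\to\infty$ and $\max_{j\ne i}\|P_jx\|\le\mu$ for a fixed $\mu<1$, then $\|\hat c^{(i)}\|_1/K\to1$ and $\|\hat c^{(-i)}\|_1/K\to0$ in probability.*

Here $\dagger$ denotes the pseudoinverse. The condition on $\sum_jP_j$ concerns only its nonzero eigenvalues, so the subspaces may intersect.

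**Corollary 2.4 (Sample Size).** *In Theorem 2.3(a), $p_i\le\bar p$, where $\bar p\in(\pi_i,1)$ solves*
$$\bar p^{\,2}\log\frac{\bar p\,(1-\pi_i)}{\pi_i\,(1-\bar p)}=\theta.\tag{2.5}$$
*Equality holds for independent subspaces, whatever their angles. In the model of Theorem 2.3, if $\max_{j\ne i}\|P_jx\|\le\mu<1$, then*
$$\frac{\|\hat c^{(-i)}\|_1}{\|\hat c\|_1}\xrightarrow{P}0\quad\Longleftrightarrow\quad\frac dn\log\frac Nn\to\infty.$$

**Example 2.** Take two equally sampled independent subspaces with $d\to\infty$, and let $\gamma=0$. The correct subspace receives 90% of the mass at $\theta=0.81\log9\approx1.78$. This requires $\log(N/n)\approx1.78\,n/d$.

## III. Recovery Theory below the Noise Level

We first condition on $X$ and $y$. In Lemmas 3.1–3.3 and Theorems 3.1–3.2, they are deterministic and satisfy
$$\omega:=\|y-Py\|/\varepsilon\to1,\qquad\bar r\sqrt n\to\infty.\tag{3.1}$$
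In particular, $\dim V=o(n)$. When hypotheses hold only in probability, we restrict to events of probability arbitrarily close to one on which they hold with deterministic rates. A conclusion proved for every deterministic sequence holds uniformly on such events.

Let $\varphi$ be the standard normal density, and define $t>0$ by $2N\varphi(t)/t=m$. Then
$$t^2\sim2\log(N/n),\qquad t\to\infty,\qquad t^2=o(n),\qquad t\sqrt n\,K\sim m.$$
For $c\in\mathbb R^N$, put
$$\xi_\alpha=t\sqrt n\,c_\alpha,\qquad R=t\sqrt n\,\|Py-Xc\|/\varepsilon,\qquad Q=\|\xi\|^2+R^2.$$
We measure second-order cost with the ℓ₁-balls
$$B(I)=\{c:\|\xi\|_1\le M(I)\},\qquad M(I)=(\omega-\gamma)n+\frac{m(I-1)}{t^2}.$$
We always have $0\le I=o(t^2)$, so $M(I)\sim m$.

### A. Preliminary Lemmas

Let $g\in\mathbb R^n$ and $h\in\mathbb R^N$ be independent standard Gaussian vectors. Call $c$ *auxiliary feasible* if
$$\Big\|y-Xc+\frac{\varepsilon}{\sqrt n}\|c\|\,g\Big\|-\frac{\varepsilon}{\sqrt n}h^\top c\le\gamma\varepsilon.\tag{3.2}$$

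**Lemma 3.1 ([15, (16) and (21)]).** *Let $C\subset\mathbb R^N$ be deterministic, nonempty and compact. Let $U=\min_C\|y-Yc\|$, and let $U'$ be the minimum over $C$ of the positive part of the left side of (3.2). For every $a$, we have $\Pr(U<a)\le2\Pr(U'\le a)$. If $C$ is convex, then also $\Pr(U>a)\le2\Pr(U'\ge a)$.*

This is the Gaussian min-max theorem applied to $\max_{\|v\|\le1}v^\top(y-Yc)$. Letting $a\downarrow\gamma\varepsilon$ gives two transfer rules.

1. If $B(I)$ contains an auxiliary feasible point with high probability, then with high probability it contains a feasible point of (1.1), and hence all solutions.
2. If a deterministic closed subset of $B(I)$ contains no auxiliary feasible point with high probability, then with high probability it contains no feasible point.

For $\alpha=(k,\pm)$, define $H_\alpha=t(\pm h_k-t)$.

**Lemma 3.2.** *Condition (3.2) is equivalent to*
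$$T\le t^2\big(\|\xi\|_1-(\omega-\gamma)n\big)+\langle\xi,H\rangle,\tag{3.3}$$
*where*
$$T=t^2n\left(\sqrt{\omega^2+\frac{Q+\Delta}{t^2n}}-\omega\right),\qquad|\Delta|\le\delta(Q+n),$$
*and $\delta=o_P(1)$ does not depend on $c$. In particular, $T=Q/2+o_P(Q+n)$ uniformly on any set where $Q=o(t^2n)$ uniformly.*

The next lemma is the source of both the Gibbs weights and the exponential law.

**Lemma 3.3.** *For $b\in\mathbb R$ and measurable $F$ of polynomial growth with $F(0)=0$,*
$$\mathbb EF\big((H_\alpha+b)_+\big)=\frac m{2N}e^b\int_0^\infty F(s)e^{-s}e^{-(s-b)^2/(2t^2)}\,ds.\tag{3.4}$$
*Hence $\Pr(H_\alpha+b>0)\le me^b/(2N)$ and $\mathbb E(H_\alpha+b)_+^q\le q!\,me^b/(2N)$ for integers $q\ge1$. For fixed $q$, uniformly over $|b|\le o(t^2)$,*
$$\mathbb E(H_\alpha+b)_+^q=(q!+o(1))\frac m{2N}e^{b-b^2/(2t^2)}.\tag{3.5}$$

Terms belonging to different columns are independent. Thus the variance of a sum $\sum_\alpha F_\alpha(H_\alpha)$ is at most twice the sum of the second moments of its terms.

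**Lemma 3.4 (symmetrization and contraction [17]).** *Independent random vectors $v_k$ satisfy*
$$\mathbb E\sup_{\|w\|\le1}\Big|\sum_k\big(|\langle w,v_k\rangle|-\mathbb E|\langle w,v_k\rangle|\big)\Big|\le4\Big(\sum_k\mathbb E\|v_k\|^2\Big)^{1/2}.$$

**Lemma 3.5.** *Let $\Psi_d(r)$ be the moment generating function of one coordinate of a uniform unit vector in $\mathbb R^d$. For $r\ge0$,*
$$\frac{r/d}{1+r^2/d^2}\le\frac{\Psi_d'(r)}{\Psi_d(r)}\le\frac rd.$$
*Consequently $\log\Psi_d(r)\le r^2/(2d)$, with asymptotic equality when $r=o(d)$.*

### B. Main Results

We prove two matching bounds. The first realizes a density at a cost equal to its entropy. The second shows that a point of that cost must be close to the Gibbs allocation. We then derive the results of Section II.

**Theorem 3.1 (Cost of a Density).** *Fix $\eta>0$. Let $\rho$ be a deterministic density with*
$$\rho\ge\eta,\qquad\log\operatorname{avg}\rho^2=o(t^2),\qquad\|\operatorname{bar}(\rho)-Py/K\|=o(\bar r).$$
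*Put $J=\operatorname{Ent}(\rho)$. For some deterministic $I=J+o(1+J)$, the ball $B(I)$ contains a feasible point of (1.1) with high probability.*

**Proof.** Jensen's inequality gives $0\le J\le\log\operatorname{avg}\rho^2=o(t^2)$. It suffices to treat $I=J+\beta(1+J)$ for each fixed $\beta>0$, and then let $\beta$ decrease slowly.

Write $M=M(I)$ and $\lambda=t\sqrt nK/M\to1$. Replace $\rho$ by $\lambda\rho+1-\lambda$. Each entry changes by a factor $1+o(1)$, uniformly. Since $\operatorname{avg}(\rho|\log\rho|)\le J+1$, the entropy changes by $o(1+J)$. We now have $\rho\ge\eta/2$ and
$$M\operatorname{bar}(\rho)=t\sqrt n\,Py+o(m\bar r).\tag{3.6}$$

*Step 1:* We construct random weights with means $M\rho_\alpha/(2N)$.

*Step 2:* We adjust them so that $Xc=Py$ and $\|\xi\|_1=M$ exactly.

*Step 3:* We verify auxiliary feasibility.

*Proof of step 1:* Let $\Lambda=t+\log\operatorname{avg}\rho^2=o(t^2)$ and $\tilde\rho=\min(\rho,e^\Lambda)$. Define $b_\alpha$ and $\zeta_\alpha$ by
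$$\mathbb E(H_\alpha+b_\alpha)_+=\frac{M\tilde\rho_\alpha}{2N},\qquad\zeta_\alpha=\frac{\rho_\alpha}{\tilde\rho_\alpha}(H_\alpha+b_\alpha)_+.$$
Monotonicity and (3.5) give, uniformly in $\alpha$,
$$|b_\alpha|\le2\Lambda,\qquad b_\alpha=(1+o(1))\log\tilde\rho_\alpha+o(1).$$
Since $b_\alpha<t^2$, at most one of $\zeta_{(k,+)}$ and $\zeta_{(k,-)}$ is nonzero.

Call $\alpha$ heavy if $\rho_\alpha>e^\Lambda$, and light otherwise. Over heavy indices, both $\sum\zeta_\alpha$ and $\sum\zeta_\alpha^2$ have expectation
$$O(me^{-\Lambda}\operatorname{avg}\rho^2)=O(me^{-t}).$$
Also $\zeta_\alpha H_\alpha\ge-2\Lambda\zeta_\alpha$, and $\Lambda e^{-t}\to0$.

For light indices, $\zeta_\alpha H_\alpha=\zeta_\alpha^2-b_\alpha\zeta_\alpha$. By (3.5), $\mathbb E\zeta_\alpha^2=(2+o(1))\mathbb E\zeta_\alpha$ and $\mathbb E\zeta_\alpha^4=O(\mathbb E\zeta_\alpha)$. Sums over light indices therefore satisfy
$$\begin{aligned}\sum\zeta_\alpha^2&=2m+o_P(m),\\ \sum|b_\alpha|\zeta_\alpha&=O_P(m(1+J)),\\ \sum b_\alpha\zeta_\alpha&\le mJ+o_P(m(1+J)).\end{aligned}\tag{3.7}$$
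The first and third statements use Chebyshev's inequality, with variances $O(m)$ and $O(\Lambda m(1+J))$. The second uses Markov's inequality.

*Proof of step 2:* Put $v_\alpha=(x_\alpha,\bar r)\in V\times\mathbb R$. The sum $\sum\zeta_\alpha v_\alpha$ is within $O_P(\sqrt m)$ of its mean. By (3.1) and (3.6),
$$\sum_\alpha\zeta_\alpha v_\alpha=(t\sqrt n\,Py,\ \bar rM)+o_P(m\bar r).\tag{3.8}$$
For a unit vector $w=(w_1,w_0)\in V\times\mathbb R$, pairing opposite signs gives
$$\operatorname{avg}|\langle w,v_\alpha\rangle|=\frac1N\sum_k\max\big(|\langle w_1,x_k\rangle|,\ \bar r|w_0|\big)\ge\frac{\bar r}{\sqrt2}.$$
Thus $\sum\zeta_\alpha|\langle w,v_\alpha\rangle|$ has mean at least $\eta M\bar r/(2\sqrt2)$. Apply Lemma 3.4 to the independent vectors $\sum_\pm\zeta_{(k,\pm)}v_{(k,\pm)}$. The uniform deviation is $O_P(\sqrt m)$, so with high probability
$$\sum_\alpha\zeta_\alpha|\langle w,v_\alpha\rangle|\ge\eta m\bar r/4\quad\text{for all unit }w.$$

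The left side is the support function of $\{\sum a_\alpha\zeta_\alpha v_\alpha:|a_\alpha|\le1\}$. This set therefore contains the ball of radius $\eta m\bar r/4$ in $V\times\mathbb R$. Hence weights $\xi_\alpha=(1+a_\alpha)\zeta_\alpha$ with $\max|a_\alpha|=o_P(1)$ remove the error in (3.8). They are nonnegative and use at most one sign per column. They define a vector $c$ with $R=0$ and $\|\xi\|_1=M$.

*Proof of step 3:* By (3.7) and the bounds on heavy indices,
$$Q=2m+o_P(m),\qquad\langle\xi,H\rangle\ge2m-mJ-o_P(m(1+J)).$$
The left side of (3.3) is $m+o_P(m)$. Its right side is at least
$$m(I-1)+2m-mJ-o_P(m(1+J))=m+(\beta-o_P(1))m(1+J).$$
So $c$ is auxiliary feasible with high probability, and Lemma 3.1 applies. ∎

**Theorem 3.2 (Entropy Inequality).** *Let $u\in V$ and $\psi\in\mathbb R^{2N}$ be deterministic. Put $f_\alpha=\langle u,x_\alpha\rangle-\psi_\alpha$ and $\zeta=(H+f)_+$, and assume $\operatorname{avg}e^f\le1$. Uniformly over auxiliary feasible $c\in B(I)$, we have $Q=O_P(m(1+I))$ and*
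$$\tfrac12\|\xi-\zeta\|^2+t\sqrt n\langle u,y\rangle-\langle\xi,\psi\rangle\le mI+\tfrac12\varepsilon^2\|u\|^2+o_P(m(1+I)).\tag{3.9}$$

**Proof.** We first bound $Q$ and then complete a square. Lemma 3.3 and Chebyshev's inequality show that $\|H_+\|^2$ and $\|\zeta\|^2$ are at most $2m+O_P(\sqrt m)$. With high probability, (3.3) thus implies $T\le mI+\sqrt{3mQ}$. For $q=Q/(t^2n)$, this reads
$$\sqrt{\omega^2+q+\Delta/(t^2n)}\le\omega+I/t^2+\sqrt{3q}/t.$$
Squaring and using $|\Delta|\le\delta(Q+n)$ gives $q=o_P(1)$ uniformly. Lemma 3.2 then yields
$$Q/2+o_P(Q+n)\le mI+\sqrt{3mQ},$$
so $Q=O_P(m(1+I))$.

Since $\xi\ge0$, we have $\langle\xi,H\rangle\le\langle\xi,\zeta\rangle-\langle\xi,f\rangle$. Substitute this into (3.3) and add $\|\zeta\|^2/2\le m+o_P(m)$ to obtain
$$\tfrac12\|\xi-\zeta\|^2+\tfrac12R^2+\langle\xi,f\rangle\le mI+o_P(m(1+I)).$$
Finally,
$$\langle\xi,f\rangle=t\sqrt n\langle u,Xc\rangle-\langle\xi,\psi\rangle\ge t\sqrt n\langle u,y\rangle-\varepsilon\|u\|R-\langle\xi,\psi\rangle.$$
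The inequality $\varepsilon\|u\|R\le(R^2+\varepsilon^2\|u\|^2)/2$ gives (3.9). ∎

For a Gibbs density, the two bounds agree.

**Proof of Theorem 2.1.** Since $K\bar r$ is bounded below, $\bar r\sqrt n\to\infty$ and $\dim V=o(n)$. Hence $\omega\to1$ in probability and $\|Pz\|=o_P(\varepsilon)$. We may condition on $y$ and assume that (3.1) holds and that (2.2) holds with $Py$ in place of $x$.

Write $\rho=\rho^u$, $W=W(u)$ and $J=\operatorname{Ent}(\rho)$. By (2.2), $1\le W=O(1)$ and $\operatorname{avg}\rho^2=O(1)$. Since $|a|\le\cosh a$,
$$\bar r\|u\|\le\operatorname{avg}|\langle u,x_\alpha\rangle|\le W.$$
It follows that
$$\varepsilon^2\|u\|^2=o(m),\qquad\langle u,y\rangle/K=J+\log W+o(1)=O(1).\tag{3.10}$$

*Step 1:* We place all solutions in $B(I)$ with $I=J+o(1)$.

*Step 2:* We prove the limit law for $\zeta=(H+\log\rho)_+$.

*Step 3:* We transfer it to $\hat c$.

*Proof of step 1:* Let $q_\alpha=e^{-|\langle u,x_\alpha\rangle|}/W$. This vector is symmetric in the sign and satisfies $q\le\min(\rho,1)$. By Jensen's inequality, its average $\bar q$ is at least $e^{-W}/W$. For small fixed $\eta$, set
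$$\rho'=\rho-\eta q/\bar q+\eta.$$
Then $\rho'$ is a density, $\rho'\ge\eta$, and $\operatorname{bar}(\rho')=\operatorname{bar}(\rho)$. Moreover $\|\rho'-\rho\|_\infty=O(\eta)$, so $\operatorname{Ent}(\rho')\le J+O(\eta\log(1/\eta))$. Apply Theorem 3.1 to $\rho'$ and let $\eta$ decrease slowly.

*Proof of step 2:* The variable $m^{-1}\sum_{\mathcal A}F(\zeta_\alpha)$ has variance $O(1/m)$. Use (3.4), the inequality $1-e^{-a}\le a$, and $\operatorname{avg}(\rho\log^2\rho)=O(1)$. They show that its mean is
$$\operatorname{avg}(\rho1_{\mathcal A})\int_0^\infty F(s)e^{-s}\,ds+O(t^{-2}).$$
In particular, $\|\zeta\|_1=m+o_P(m)$. The support $\mathcal S$ of $\zeta$ has expected size at most $m$.

*Proof of step 3:* Apply Theorem 3.2 with $\psi_\alpha=\log W$. By (3.10) and $\langle\xi,\psi\rangle\le M(I)\log W$, every auxiliary feasible point of $B(I)$ satisfies $\|\xi-\zeta\|^2=o_P(m)$.

Cauchy–Schwarz gives $\|(\xi-\zeta)_{\mathcal S}\|_1=o_P(m)$. Thus $\xi$ has mass $m+o_P(m)$ on $\mathcal S$. Its total mass is at most $M(I)\sim m$, so $\|\xi-\zeta\|_1=o_P(m)$.

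Since $F$ is Lipschitz and $mc_\alpha/K=(1+o(1))\xi_\alpha$, all these points satisfy (2.3). The points of $B(I)$ that violate (2.3) by at least a fixed amount form a deterministic closed set. The second transfer rule completes the proof. ∎

**Proof of Theorem 2.2.** The bound $Q=O_P(m)$ transfers to $\hat c$ in the same way. It gives $\|\hat c\|=o_P(1)$ and $\|Py-X\hat c\|=o_P(\varepsilon)$. Hence $\|x-X\hat c\|=o_P(\varepsilon)$. By the assumption on the subspaces,
$$\|x-X_i\hat c^{(i)}\|+\|X_{-i}\hat c^{(-i)}\|=o_P(\varepsilon).\tag{3.11}$$

For a compact set $C$, the Chevet–Gordon inequality [14] states that
$$\mathbb E\sup_C\|Zc\|\le\varepsilon\sup_C\|c\|+\frac\varepsilon{\sqrt n}\,\mathbb E\sup_Ch^\top c.$$
Take $C=\{c:\|c\|_1\le aK,\ \|c\|\le b\}$, with $a=O(1)$ and $b=o(1)$. On this set, $h^\top c\le taK+b\|H_+\|/t$. Lemma 3.3 and Gaussian concentration give
$$\sup_C\|Zc\|\le\big((1-\gamma)a+o_P(1)\big)\varepsilon.$$

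Apply this to $\hat c^{(i)}$ and $\hat c^{(-i)}$, with $a=p_i+o(1)$ and $a=1-p_i+o(1)$. Feasibility and (3.11) yield
$$\|z\|-\|Z_i\hat c^{(i)}\|-o_P(\varepsilon)\le\|y-Y_i\hat c^{(i)}\|\le\gamma\varepsilon+\|Z_{-i}\hat c^{(-i)}\|+o_P(\varepsilon).$$
The left side is at least, and the right side at most, $(1-(1-\gamma)p_i)\varepsilon+o_P(\varepsilon)$. ∎

We now turn to random data.

**Proof of Theorem 2.3.** For a column from $S_j$, the second and fourth moments and Hölder's inequality give $\mathbb E|\langle v,x_k\rangle|\ge\|P_jv\|/\sqrt{3d}$. For unit $v\in V$, we have $\sum_j\|P_jv\|\ge\sqrt\kappa$. Since $N\gg d$, Lemma 3.4 shows that, with high probability,
$$\bar r\ge c_0/\sqrt d\tag{3.12}$$
for a fixed $c_0>0$. In particular, (3.1) holds in probability.

*Step 1:* We characterize the minimizer of $\Phi$.

*Step 2:* We use it to verify (2.2), proving (a).

*Step 3:* We apply Theorems 3.1 and 3.2 directly, proving (b).

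*Proof of step 1:* For positive $p$,
$$x^\top\Big(\sum_jp_jP_j\Big)^\dagger x=\sup_{v\in V}\Big(2\langle x,v\rangle-\sum_jp_j\|P_jv\|^2\Big)\le\frac1{p_i}.\tag{3.13}$$
The supremum is convex and lower semicontinuous on the closed simplex. The entropy term is strictly convex and has inward derivative $-\infty$ at the boundary. So the minimizer is unique and positive. With $v=(\sum_jp_jP_j)^\dagger x$, stationarity gives
$$p_j=\pi_je^{\theta\|P_jv\|^2}/W_0,\qquad\sum_jp_jP_jv=x,\tag{3.14}$$
where $W_0$ normalizes $p$. Since $\sum_jp_j\log(p_j/\pi_j)\ge0$,
$$\log W_0\le\theta\langle x,v\rangle\le\Phi(p)\le\Phi(\pi)\le\theta/\pi_i.$$
If $\theta=O(1)$, every $p_j$ is therefore bounded below, and $\|v\|=O(1)$.

*Proof of step 2:* Take $u=dv/K$. Then $\|u\|=o(d)$ and $\|P_ju\|^2/(2d)=\theta\|P_jv\|^2$. By Lemma 3.5 and rotational symmetry, a column from $S_j$ satisfies
$$\begin{aligned}\mathbb Ee^{\langle u,x_k\rangle}&=e^{\theta\|P_jv\|^2}+o(1),\\ \mathbb E\big[e^{\langle u,x_k\rangle}x_k\big]&=e^{\theta\|P_jv\|^2}P_jv/K+o(1/K),\\ \mathbb Ee^{2\langle u,x_k\rangle}&=O(1).\end{aligned}$$
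The empirical versions of the first two quantities have errors $O_P(N^{-1/2})$. By (3.14), $\rho^u$ gives block $j$ mass $p_j+o_P(1)$, and
$$\operatorname{bar}(\rho^u)=x/K+o_P(1/K)+O_P(N^{-1/2}).$$
Since $1/K=\sqrt{2\theta/d}$, (3.12) shows that this error is $o_P(\bar r)$ and that $K\bar r$ is bounded below. Also $W(2u)=O_P(1)$. Theorem 2.1 proves (a).

*Proof of step 3:* Now $\theta\to\infty$, while $\theta=o(t^2)$ because $d=o(n)$. Condition on $y$, with $\|Pz\|=o(1)$. Write $Pz=\sum_jz_j$, where $z_j=P_j(\sum_lP_l)^\dagger Pz$ has norm $o(1)$. Fix $0<\eta<1/L$, and set
$$\lambda_i=1-L\eta,\quad w_i=\frac{x+z_i}{\lambda_iK},\qquad\lambda_j=\eta,\quad w_j=\frac{z_j}{\eta K}\quad(j\ne i).$$
Lemma 3.5 provides $u_j=(1+o(1))dw_j$, parallel to $w_j$, with $(\Psi_d'/\Psi_d)(\|u_j\|)=\|w_j\|$. On block $j$, define
$$\rho_\alpha=\eta+\lambda_j\frac N{N_j}\frac{e^{\langle u_j,x_\alpha\rangle}}{\Psi_d(\|u_j\|)}.$$
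Its expected average is one and its expected barycenter is $Py/K$. By convexity of $s\log s$, its expected entropy is at most
$$\sum_j\lambda_j\Big(\log\frac N{N_j}+\langle u_j,w_j\rangle-\log\Psi_d(\|u_j\|)\Big)=\frac{(1+o(1))\theta}{1-L\eta}.$$

Lemma 3.5 also gives $\mathbb E\rho_\alpha^3\le e^{O(\theta)}=o(N/n)$. The average, barycenter and entropy are therefore within $o_P(n^{-1/2})$ of their expectations. Moreover $\log\operatorname{avg}\rho^2=O_P(\theta)$. Normalize $\rho$, apply Theorem 3.1, and let $\eta$ decrease slowly. With high probability, the program is feasible and all solutions lie in $B(I)$ with $I=(1+o(1))\theta$.

For the other bound, take $u=dx/K$ and $\psi_\alpha=\theta\|P_jx\|^2+\sqrt\theta$ on block $j$. Lemma 3.5 gives $\mathbb E\operatorname{avg}e^f\le e^{-\sqrt\theta}$, so Theorem 3.2 applies with high probability. Here
$$\|u\|^2=2d\theta=o(m\theta),\qquad t\sqrt n\langle u,y\rangle=(2+o(1))m\theta.$$
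Put $a=\|c^{(i)}\|_1/K$ and $a'=\|c^{(-i)}\|_1/K$. Dividing (3.9) by $m\theta$, and using $c\in B(I)$, gives
$$a+\mu^2a'\ge1-o_P(1),\qquad a+a'\le1+o(1).$$
Thus $a'=o_P(1)$ and $a=1+o_P(1)$ uniformly over auxiliary feasible points of $B(I)$. Lemma 3.1 proves (b). ∎

**Proof of Corollary 2.4.** By (3.13) and (3.14), $p_i\|P_iv\|^2\le\langle x,v\rangle\le1/p_i$. Hence
$$\frac{p_i}{1-p_i}\le\frac{\pi_i}{1-\pi_i}e^{\theta/p_i^2}.$$
The function $\log(p/(1-p))-\theta/p^2$ is strictly increasing, so $p_i\le\bar p$. For independent subspaces, (3.14) forces $P_iv=x/p_i$ and $P_jv=0$ for $j\ne i$. This gives equality.

If $\theta\to\infty$, the incorrect share vanishes by Theorem 2.3(b). Otherwise $\theta$ is bounded along a subsequence. There $\bar p$ stays away from one, and the incorrect share is at least $1-\bar p-o_P(1)$. ∎

## IV. Conclusions

Below the noise level, fitting the noise determines the size of the constrained ℓ₁ solution, and entropy determines its allocation among the data points. This gives an explicit share for each subspace and the threshold $\log(N/n)\gg n/d$ for the incorrect share to vanish. For well-conditioned independent subspaces, reconstruction remains accurate even when the allocation ignores the subspace of the given point.

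The results are asymptotic, and the deterministic law requires the moment condition (2.2). Above the threshold, we prove that the incorrect fraction of the mass vanishes, which is weaker than the absolute $O(\varepsilon)$ bound available at large tolerance [7]. We do not treat $\gamma=1$, bounded $N/n$, $\log N$ of order $n$, or clean data spanning a constant fraction of the ambient dimension.

## Appendix A: Proof of Lemma 3.2

The definitions give $t^2\sqrt n\,h^\top c=t^2\|\xi\|_1+\langle\xi,H\rangle$. Multiplying (3.2) by $t^2n/\varepsilon$ and expanding the squared norm gives (3.3), with
$$\Delta=\|\xi\|^2\Big(\frac{\|g\|^2}n-1\Big)+\frac{2t\|\xi\|}{\varepsilon}\langle g,y-Xc\rangle.$$
Let $g_0$ be the component of $g$ along $y-Py$. The second term has absolute value at most
$$2t\omega|g_0|\|\xi\|+\frac{2\|Pg\|}{\sqrt n}\|\xi\|R\le\Big(\frac{t\omega|g_0|}{\sqrt n}+\frac{\|Pg\|}{\sqrt n}\Big)(Q+n).$$
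The factor in parentheses is $o_P(1)$, since $t^2=o(n)$ and $\dim V=o(n)$. Also $\|g\|^2/n\to1$ in probability. Expanding the square root at $\omega^2$ proves the last assertion. ∎

## Appendix B: Proof of Lemma 3.3

The density of $H_\alpha+b$ at $s$ is
$$\frac1t\varphi\Big(t+\frac{s-b}t\Big)=\frac m{2N}e^{b-s}e^{-(s-b)^2/(2t^2)}.$$
This proves (3.4), and dropping the last factor gives the upper bounds. For (3.5), extract $e^{-b^2/(2t^2)}$. The remaining integral is
$$\int_0^\infty s^qe^{-s(1-b/t^2)}e^{-s^2/(2t^2)}\,ds.$$
It tends to $q!$ uniformly over the stated range, by dominated convergence. ∎

## Appendix C: Proof of Lemma 3.5

The even moments of a spherical coordinate give
$$\Psi_d(r)=\sum_{k\ge0}\frac{r^{2k}}{2^kk!\,d(d+2)\cdots(d+2k-2)}.$$
Comparing coefficients,
$$\Psi_d'=\frac rd\Psi_{d+2},\qquad\Psi_d=\Psi_{d+2}+\frac{r^2}{d(d+2)}\Psi_{d+4},\qquad\Psi_{d+4}\le\Psi_{d+2}.$$
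Thus $1\le\Psi_d/\Psi_{d+2}\le1+r^2/d^2$, which proves the two bounds. Integration gives the statements about $\log\Psi_d$. ∎
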